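\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{hyp}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}

\title{Lower and upper error bounds for piecewise constant policies\\ in quantile hedging with nonconvex state constraints}
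\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\'en\'ezet, Nefzaoui-Blanchard and Pulido \cite{BNP} approximate the quantile hedging price using $[0,1]$-valued martingales whose volatility is bounded by $M$, held constant on time steps of length $h$, and stopped so as to respect the state constraint. They obtain every exponent in $h$ below $1/8$, and they raise the question of more general constraints. We study how far their result extends when $[0,1]$ is replaced by a compact set $K\subset\R^m$, with a linear cost and an interior initial point.

No positive exponent is valid for all Lipschitz domains. For every $\beta>0$ there is a Lipschitz domain in $\R^5$, defined by seven polynomial inequalities of degree at most three, on which the error is at least $ch^\beta$ for smooth data and every $M$. Each individual Lipschitz domain does admit some positive exponent.

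If affine maps can send $K$ to depth $\delta$ inside itself while moving points by $O(\delta^\gamma)$, where $0<\gamma\le1$, then the error is at most $C_\kappa(M^{-1}+h^{\gamma/(2+2\gamma)})^{1-\kappa}$ for every $\kappa\in(0,1)$. For each such $\gamma$, a fixed nonconvex example in $\R^3$ has error at least $M^{-1}+h^{\gamma/(2+2\gamma)}$, up to a logarithmic factor. In particular, $1/8$ is the optimal exponent in this class when $\gamma=1/3$. Convex bodies and $C^3$ domains admit every exponent below $1/4$; we do not claim optimality for them.
\end{abstract}

\tableofcontents

\section{Introduction}

The quantile hedging price of a claim $g(X_T)$ is the least capital that allows one to cover the claim with probability $p$; see \cite{FL}. In a complete linear market with pricing kernel $Z$, the reduction of \cite{BET} expresses this price as the infimum of $\E[Z_Tg(X_T)P_T]$ over $[0,1]$-valued martingales $P$ starting from $p$. The control is the volatility of $P$, which is unbounded. Several probabilistic requirements lead to vector-valued martingales, as in \cite{BV}. When the coordinates must also obey a joint restriction at all times, one is led to the model problem
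\begin{equation}\label{eq:intro}
v(p)=\inf\big\{\E[Z_T\,g(X_T)\cdot P_T]:\ P\text{ is a martingale with values in }K,\ P_0=p\big\},
\end{equation}
where $K\subset\R^m$ is compact and $g$ takes values in $\R^m$.

Piecewise constant policy timestepping (PCPT) freezes the control on intervals of length $h$. For bounded controls and no state constraint, Krylov \cite{Kry} proved the order $1/6$, and Jakobsen, Picarelli and Reisinger \cite{JPR} the order $1/4$. For quantile hedging, convergence without a rate was shown in \cite{BCR}. The closest work to ours is \cite{BNP}, which treats \eqref{eq:intro} for $K=[0,1]$. There the controls are bounded by $M$ and may be switched off once in each step, and the error is $O(h^{(1-\kappa)/8})$ for $M=h^{-1/8}$. The first direction for further work listed in \cite{BNP} is the extension to more general state constraints.

\medskip\noindent
We show that the exponent then depends on the geometry of $K$, and that $1/8$ can fail on quite regular sets. Write $v^{M,h}$ for the value of the scheme, fix $p$ in the interior of $K$, and set
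\[
\beta_\gamma:=\frac{\gamma}{2+2\gamma}.
\]
Under the regularity assumptions of \cite{BNP} on the coefficients and the payoff, we prove three results.
\begin{enumerate}
\item \emph{There is no universal exponent for Lipschitz domains} (Theorem~\ref{thm:lip}). For an explicit family of Lipschitz domains $K^A\subset\R^5$ and fixed smooth data, the error is at least $ch^{8\log3/\log(A/16)}$ for large $A$ and small $h$, even if $M=\infty$. At some boundary points the scheme does not converge.
\item \emph{Upper bounds} (Theorem~\ref{thm:upper}). Under the affine condition of order $\gamma\in(0,1]$ described in the abstract, the error is at most $C_\kappa(M^{-1}+h^{\beta_\gamma})^{1-\kappa}$. This bound also holds with $\gamma=1$ on $C^3$ domains, and with some $\gamma=\gamma(K)>0$ on Lipschitz domains.
\item \emph{Sharpness under the affine condition} (Theorem~\ref{thm:sharp}). For each $\gamma\in(0,1]$, one set, one payoff and one initial point give a matching lower bound, up to logarithms, for all large $M$ and all small $h$.
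\end{enumerate}
Thus, under the affine condition, the exponent $1/8$ can be improved if $\gamma>1/3$, is optimal if $\gamma=1/3$, and fails if $\gamma<1/3$. For $K=[0,1]$, the second result doubles the exponent of \cite{BNP} at each fixed interior point. Our lower bounds use nonconvex sets and a degenerate diffusion $X$, and they say nothing about the best exponent for an interval.

The examples exploit the fact that a frozen volatility makes little progress in one step unless the martingale has some room around it. In Theorem~\ref{thm:lip}, each oscillation of the optimal martingale divides the available room by a large factor, while the number of oscillations has a fixed geometric tail. In Theorem~\ref{thm:sharp}, room has a price, and the martingale must cross a fine maze shortly before maturity.

\medskip\noindent
Several ingredients come from earlier work. Shaking and mollifying the discrete value function is Krylov's method, also used in \cite{JPR,BNP}; we combine it with an Euler--Maclaurin correction of the kernel. Our affine condition is a quantitative form of a hypothesis of Larsson and Ruf \cite[Theorem~1.2]{LR}. Pushing trajectories into the interior goes back to Soner \cite{Soner}. Bettiol, Bressan and Vinter \cite{BBV} showed that linear estimates for this operation can fail for deterministic systems with several constraints. The relation between martingales in nonconvex domains and functions that are convex or concave along segments is developed by Stolyarov and Zatitskiy \cite{SZ}. We are not aware of earlier PCPT error bounds, upper or lower, for \eqref{eq:intro} with nonconvex $K$.

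\medskip\noindent
Section~\ref{sec:problem} sets up the problem and moves admissible martingales away from the boundary. Section~\ref{sec:approx} proves the upper bounds, and Section~\ref{sec:lower} constructs the examples. Two technical proofs are given in the appendix.

\section{The problem}\label{sec:problem}

Let $W$ be a $q$-dimensional Brownian motion with augmented filtration $(\cF_t)$. Fix $T>0$ and $x\in\R^d$, and let
\begin{align*}
dX_t&=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dW_t, & X_0&=x,\\
dZ_t&=Z_t\big(b(t,X_t)\,dt+\lambda(t,X_t)^\top dW_t\big), & Z_0&=1.
\end{align*}
We keep the hypotheses of \cite{BNP}, with a vector-valued payoff.

\begin{hyp}\label{h:data}
The coefficients $\mu,\sigma,b,\lambda$ are Lipschitz in $x\in\R^d$ and $\frac12$-H\"older in $t\in\R$, with uniform constants. The maps $\mu,\sigma$ have linear growth in $x$, uniformly in $t$, and $b,\lambda$ are bounded. The payoff $g:\R^d\to\R^m$ is Lipschitz.
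\end{hyp}

Let $K\subset\R^m$ be compact and $p\in K$. Denote by $\cA_p$ the set of square-integrable progressive $\R^{m\times q}$-valued processes $\alpha$ such that $P^{p,\alpha}=p+\int_0^\cdot\alpha\,dW$ stays in $K$ on $[0,T]$. Every $K$-valued martingale starting from $p$ has this form. Matrices carry the Frobenius norm.

For $h>0$ and $M\in(0,\infty]$, let $\cA_p^{M,h}$ consist of those $\alpha\in\cA_p$ that can be written as
\[
\alpha=\sum_{k\ge0}\alpha^k\1_{[kh,\tau^k)},
\]
where $\alpha^k$ is $\cF_{kh}$-measurable, $|\alpha^k|\le M$, and $\tau^k$ is a stopping time with values in $[kh,(k+1)h]$. We then call $P^{p,\alpha}$ a \emph{PCPT martingale}. For $K=[0,1]$ this is the class of \cite[Section~3.2]{BNP}. Set
\[
v(p)=\inf_{\alpha\in\cA_p}\E\big[Z_Tg(X_T)\cdot P_T^{p,\alpha}\big],\qquad
v^{M,h}(p)=\inf_{\alpha\in\cA^{M,h}_p}\E\big[Z_Tg(X_T)\cdot P_T^{p,\alpha}\big].
\]
Clearly $v\le v^{M,h}$, and $v^{M,h}$ is nonincreasing in $M$. Constants $c,C>0$ may depend on the data, on $K$, $p$ and on the exponents. They never depend on $M$, $h$, or the parameters $\delta$ and $R$ introduced below.

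\subsection{Geometric conditions}

Let $K_\delta$ be the set of points $p$ such that the closed ball of radius $\delta$ around $p$ lies in $K$. We consider three conditions.
\begin{itemize}
\item[(A$_\gamma$)] Here $0<\gamma\le1$. For each small $\delta>0$ there is an affine map $F_\delta$ with $F_\delta(K)\subset K_\delta$ and $|F_\delta(p)-p|\le C\delta^\gamma$ on $K$.
\item[(S)] The set $K$ is the closure of a bounded domain of class $C^3$.
\item[(L)] There are $\nu\in C^2_b(\R^m;\R^m)$ and $r_0>0$ such that $p+r\nu(p)\in K_r$ for all $p\in K$ and $0<r\le r_0$.
\end{itemize}
Convex bodies, and more generally sets that are star-shaped with respect to a ball, satisfy (A$_1$) with homotheties. By a Lipschitz domain we mean the closure of a bounded domain that is locally the region above a Lipschitz graph. Such a set satisfies (L): glue the vertical directions of the boundary charts with a partition of unity, and multiply by a large constant.

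\subsection{Inner approximation of admissible martingales}

A nonlinear inward displacement destroys the martingale property. The next lemma arranges for the resulting drift to point outwards, which will be enough.

\begin{lem}\label{lem:inner}
Let $K$ satisfy \textup{(A$_\gamma$)}, \textup{(S)} or \textup{(L)}. Take $\gamma=1$ in the second case, and a suitable $\gamma=\gamma(K)\in(0,1]$ in the third. For every small $\delta>0$ and every $P=P^{p,\alpha}$ with $\alpha\in\cA_p$, there is a process
\[
P'_t=p'+\int_0^t\alpha'_u\,dW_u-\int_0^t\varrho_ue_u\,du,
\]
with $\alpha'$ square-integrable and $\varrho\ge0$, such that the segment $[P'_t,P'_t+e_t]$ always lies in $K_{4\delta}$ and
\[
\E\int_0^T\varrho_t\,dt+\sup_{t\le T}\E|P'_t-P_t|\le C\delta^\gamma .
\]
The constant and the threshold for $\delta$ depend only on $K$.
\end{lem}

\begin{proof}
Write $\langle P\rangle_t=\int_0^t|\alpha_u|^2du$ and $D=\operatorname{diam}K$. For every stopping time $\tau\le T$,
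\begin{equation}\label{eq:bmo}
\E\big[\langle P\rangle_T-\langle P\rangle_\tau\,\big|\,\cF_\tau\big]\le D^2.
\end{equation}

\emph{Case} (A$_\gamma$). Take $P'=F_{4\delta}(P)$, $\varrho=0$ and $e=0$.

\emph{Case} (S). Let $\mathrm d$ be the signed distance to $\partial K$, positive inside. It is $C^3$ on $\{|\mathrm d|<3r_1\}$ for some $r_1>0$. Choose $n\in C^2_b$ equal to $\nabla\mathrm d$ on $\{|\mathrm d|\le2r_1\}$. Set $V=\varphi n$, where $\varphi(p)=C_0-|p|^2\ge4$ on $K$. At points of $K$ with $\mathrm d\le r_1$, differentiating $|n|^2=1$ twice gives
\[
n\cdot D^2V[a,a]=-2|a|^2-\varphi\,|Dn[a]|^2\le-2|a|^2,\qquad a\in\R^m .
\]
By It\^o's formula, $P'=P+\delta V(P)$ has drift $-\delta|\alpha|^2\xi$, where $|\xi|\le C$, and $\xi\cdot n(P)\ge1$ whenever $\mathrm d(P)\le r_1$. (Take $\xi=n(P)$ when $\alpha=0$.)

Fix a small $r_2>0$. If $\mathrm d(P)\le r_1$, then $\mathrm d(P')=\mathrm d(P)+\delta\varphi(P)\ge4\delta$, and $\mathrm d$ increases along $[P',P'+r_2\xi]$. If $\mathrm d(P)>r_1$, this segment stays within $r_1/2$ of $P$. Take $e=r_2\xi$ and $\varrho=\delta|\alpha|^2/r_2$, and use \eqref{eq:bmo}.

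\emph{Case} (L). Let $\Lambda=1+\|D^2\nu\|_\infty$ and $\rho_t=\sqrt\delta\,e^{-\Lambda\langle P\rangle_t}$. Let $\tau$ be the first time at which $\rho=4\delta$, and let $P'$ be $P+\rho\,\nu(P)$ stopped at $\tau$. Before $\tau$, its drift is $-\Lambda\rho|\alpha|^2(\nu(P)+\xi)$ with $|\xi|\le1$. For $0\le r\le r_0/2$, condition (L) gives
\[
P'+r(\nu(P)+\xi)=P+(\rho+r)\nu(P)+r\xi\in K_\rho\subset K_{4\delta}.
\]
Take $e=\frac{r_0}2(\nu(P)+\xi)\1_{[0,\tau)}$ and $\varrho=\frac2{r_0}\Lambda\rho|\alpha|^2$. Then $\int_0^T\varrho\,dt\le2\sqrt\delta/r_0$.

Iterating \eqref{eq:bmo} with Markov's inequality yields $\bP(\langle P\rangle_T\ge2jD^2)\le2^{-j}$ for integers $j\ge1$. Hence $\bP(\tau\le T)\le C\delta^\gamma$ for some $\gamma\in(0,\frac12]$. Finally, $|P'_t-P_t|\le C\sqrt\delta+D\1_{\{\tau\le T\}}$.
\end{proof}

\section{Approximations of the control problem}\label{sec:approx}

We first localise the data. Fix $R\ge1$, and let $\pi_R$ be the projection onto the ball of radius $R$ in $\R^d$. Replace $\mu(t,x)$ and $\sigma(t,x)$ by $\mu(t,\pi_Rx)$ and $\sigma(t,\pi_Rx)$, and let $Y$ be the resulting process $(X,\log Z)$. It solves
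\[
dY_t=\bar\mu(t,Y_t)\,dt+\bar\sigma(t,Y_t)\,dW_t,\qquad Y_0=y_0:=(x,0).
\]
For some $L$ independent of $R$, these coefficients are bounded by $LR$, and their Lipschitz and H\"older constants are at most $L$. For a suitable $C_1$, the map
\[
H(x,l):=(C_1R^2)^{-1}(e^l\wedge R)\,g(\pi_Rx)
\]
is bounded by $1$ and $1$-Lipschitz. Let $v_R$ and $v_R^{M,h}$ be the values for the cost $\E[H(Y_T)\cdot P_T]$.

The localisation has no effect on the event $\{\sup_t|X_t|\le R,\ Z_T\le R\}$. Since $\sup_t|X_t|$ and $Z_T$ have moments of all orders and $K$ is bounded, we get, for every $N$,
\begin{equation}\label{eq:loc}
|v-C_1R^2v_R|+|v^{M,h}-C_1R^2v_R^{M,h}|\le C_NR^{-N}.
\end{equation}

Until Theorem~\ref{thm:upper}, we fix an integer $N\ge2$, a finite $M\ge1$ and $\delta>0$, and we assume
\begin{equation}\label{eq:param}
\eps:=\frac1M,\qquad T':=T-2\eps^2>0,\qquad R\delta\le1,\qquad \theta:=\frac{M\sqrt h}{\delta}\le\frac1{2+2L}.
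\end{equation}
In particular $h\le\eps^2$. We shall smooth in $y$ at scale $\eps$, in $t$ at scale $\eps^2$, and in $p$ at scale $\delta$.

\subsection{PCPT controls}

The following lemma turns a one-step inequality into a generator inequality, with an error of arbitrarily high order. Let $\mathsf k$ be the probability density on $\R^n$ proportional to $(1-|z|^2)_+^{4N+1}$.

\begin{lem}\label{lem:kernel}
Let $\xi=\mathsf b+\mathsf cW_1$, where $\mathsf b\in\R^n$, $\mathsf c\in\R^{n\times q}$ and $|\mathsf b|+|\mathsf c|\le\vartheta\le1$. Set $\cG=\mathsf b\cdot\nabla+\frac12\Tr(\mathsf c\mathsf c^\top D^2)$. Let $f$ be a bounded Borel function and $\epsilon\ge0$, and suppose that
\[
f(z)\le\E f(z+\xi)+\epsilon\qquad\text{for }|z|\le1 .
\]
Then $\cG(f*\mathsf k)(0)\ge-C(\epsilon+\vartheta^N\|f\|_\infty)$, where $C$ depends only on $n$ and $N$.
\end{lem}

\begin{proof}
Let $\cG^*$ be the formal adjoint of $\cG$, and let $Q$ be the Taylor polynomial of $t/(e^t-1)$ of order $N-1$. Put $\tilde{\mathsf k}=Q(\cG^*)\mathsf k$. This function is $C^{2N+2}$ and is supported in the unit ball.

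We first show that it is almost nonnegative. Since $Q(0)=1$, the difference $\tilde{\mathsf k}-\mathsf k$ is a combination of derivatives of $\mathsf k$ of orders $i\in\{1,\dots,2N-2\}$, with coefficients $O(\vartheta^i)$. With $\omega=(1-|z|^2)_+$, this gives
\[
|\tilde{\mathsf k}-\mathsf k|\le C\sum_{i=1}^{2N-2}\vartheta^i\omega^{4N+1-i}.
\]
For a large constant $C_0$, we thus have $\tilde{\mathsf k}\ge0$ where $\omega\ge C_0\vartheta$, and $|\tilde{\mathsf k}|\le C\vartheta^{4N+1}$ elsewhere. The hypothesis therefore yields
\begin{equation}\label{eq:ker1}
\int f(z)\big(\E\tilde{\mathsf k}(z-\xi)-\tilde{\mathsf k}(z)\big)dz
=\int\tilde{\mathsf k}(z)\big(\E f(z+\xi)-f(z)\big)dz\ge-C(\epsilon+\vartheta^N\|f\|_\infty).
\end{equation}

Next, $\|(\cG^*)^j\mathsf k\|_{L^1}\le C\vartheta^j$ for $j\le2N$. Iterating Dynkin's formula, we get
\[
\Big\|\E\tilde{\mathsf k}(\cdot-\xi)-\tilde{\mathsf k}-\sum_{j=1}^N\frac{(\cG^*)^j}{j!}\tilde{\mathsf k}\Big\|_{L^1}\le\|(\cG^*)^{N+1}\tilde{\mathsf k}\|_{L^1}\le C\vartheta^{N+1}.
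\]
The polynomial $Q(t)\sum_{j=1}^Nt^j/j!-t$ contains only powers between $N+1$ and $2N-1$. Hence the left side of \eqref{eq:ker1} differs from $\int f\,\cG^*\mathsf k$ by at most $C\vartheta^{N+1}\|f\|_\infty$. Since $\mathsf k$ is even, this integral equals $\cG(f*\mathsf k)(0)$.
\end{proof}

We now define a shaken Euler scheme. Let $\Delta_k=W_{(k+1)h}-W_{kh}$. Let $\hat\Delta_k$ be the same increment, stopped when $|W-W_{kh}|$ reaches $\delta/M$. Put $U=\{p:\dist(p,K^c)>2\delta\}$. Given $t\in\R$ and $(\hat Y_0,\hat P_0)=(y,p)\in\R^{d+1}\times K$, set
\begin{align*}
\hat Y_{k+1}&=\hat Y_k+\big(\bar\mu(t+kh,\hat Y_k)+\mathsf m_k\big)h+\big(\bar\sigma(t+kh,\hat Y_k)+\mathsf s_k\big)\Delta_k,\\
\hat P_{k+1}&=\hat P_k+a_k\hat\Delta_k .
\end{align*}
The actions $(\mathsf m_k,\mathsf s_k,a_k)$ are $\cF_{kh}$-measurable and satisfy
\[
|\mathsf m_k|,|\mathsf s_k|\le2L\eps,\qquad |a_k|\le M\1_{\{\hat P_k\in U\}}.
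\]
Thus $\hat P$ is a martingale in $K$. With $n(t)=\lceil(T-t)^+/h\rceil$, define
\[
u(t,y,p):=\inf\E\big[H(\hat Y_{n(t)})\cdot\hat P_{n(t)}\big]\quad\text{if }p\in K,\qquad u(t,y,p):=0\quad\text{otherwise}.
\]
The next lemma is proved in Appendix~\ref{app:u}.

\begin{lem}\label{lem:u}
The function $u$ is Borel, $|u|\le C$, and the following hold.
\begin{enumerate}
\item If $t<T$ and $p\in U$, then $u(t,y,p)\le\E u(t+h,\hat Y_1,\hat P_1)$ for every first action.
\item If $t,t'\ge-1$, $|t-t'|\le3\eps^2$ and $|y-y'|\le\eps$, then $|u(t,y,p)-u(t',y',p)|\le CR\eps$.
\item If $p,p'\in K$ and $|p-p'|\le\delta$, then $v_R^{M,h}(p)\le u(0,y_0,p')+C(R\eps+\delta)$.
\end{enumerate}
\end{lem}

Using the kernel $\mathsf k$ on $\R\times\R^{d+1}\times\R^m$, set
\[
\check u(t,y,p)=\int u(t+\eps^2z_1,\,y+\eps z_2,\,p+\delta z_3)\,\mathsf k(z)\,dz .
\]
This function is $C^2$ with bounded derivatives. For $a\in\R^{m\times q}$, let
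\[
\cL_a=\partial_t+\bar\mu\cdot\nabla_y+\tfrac12\Tr\Big(\tbinom{\bar\sigma}{a}\tbinom{\bar\sigma}{a}^{\!\top}D^2_{(y,p)}\Big),
\]
and let $\mathcal O=[0,T']\times\R^{d+1}\times K_{4\delta}$.

\begin{proposition}\label{prop:gen}
For $|a|\le M$, we have $\cL_a\check u\ge-C\theta^N/h$ on $\mathcal O$.
\end{proposition}

\begin{proof}
Fix a point of $\mathcal O$, and let $\bar\mu_0,\bar\sigma_0$ be the coefficients there. Let $(t,y,p)$ be any point that enters the average defining $\check u$ at this point. Then $t<T$ and $p\in U$, and the coefficients at $(t,y)$ are within $2L\eps$ of $\bar\mu_0,\bar\sigma_0$. Also $\bP(\hat\Delta_0\ne W_h)\le C\theta^N$, because $\delta/M=\sqrt h/\theta$. Lemma~\ref{lem:u}(1) gives
\[
u(t,y,p)\le\E u(t+h,\,y+\bar\mu_0h+\bar\sigma_0W_h,\,p+aW_h)+C\theta^N .
\]
In the variable $z$, this is the hypothesis of Lemma~\ref{lem:kernel} with
\[
\mathsf b=(h/\eps^2,\ \bar\mu_0h/\eps,\ 0),\qquad \mathsf c=(0,\ \bar\sigma_0\sqrt h/\eps,\ a\sqrt h/\delta).
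\]
Since $\sqrt h/\eps=\theta\delta$, condition \eqref{eq:param} gives $|\mathsf b|+|\mathsf c|\le(2+2L)\theta\le1$. At the chosen point, $\cG$ corresponds to $h\cL_a$.
\end{proof}

\subsection{Control space truncation}

In \cite{BNP}, the truncation error is estimated through explicit feedback controls obtained by convex duality. These are not available for nonconvex $K$. We use instead that $\cL_a$ is quadratic in $a$.

\begin{proposition}\label{prop:all}
For a suitable $C$, set $\eta=C(R^3/M+\theta^N/h)$ and $\Psi=\check u+\eta\,(t+|p|^2)$. Then $\cL_a\Psi\ge0$ on $\mathcal O$ for every $a\in\R^{m\times q}$. Moreover, for $t\in[0,T']$, the map $\Psi(t,y,\cdot)$ is convex along every segment contained in $K_{4\delta}$.
\end{proposition}

\begin{proof}
The derivatives of $\mathsf k$ in $(z_1,z_2)$ have zero integral for each fixed $z_3$. Lemma~\ref{lem:u}(2) therefore gives $|\nabla_y\check u|\le CR$ and $|\partial_t\check u|+|D_y^2\check u|\le CR/\eps$ on $\mathcal O$. Hence $|\cL_0\check u|\le CR^3M$.

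Let $\epsilon_1=C\theta^N/h$ be the error in Proposition~\ref{prop:gen}. Fix a point of $\mathcal O$ and a matrix $a_0$ with $|a_0|=M$, and write
\[
\cL_{ra_0}\check u+\epsilon_1=f_0+f_1r+f_2r^2 .
\]
This polynomial is nonnegative at $r=0,\pm1$. So $f_0\ge0$ and $f_2\ge|f_1|-f_0$, and the polynomial is at least $-f_0r^2$ for $r\ge1$. Since $f_0\le CR^3M+\epsilon_1$, we obtain, for all $a$,
\[
\cL_a\check u\ge-\epsilon_1-(CR^3/M+\epsilon_1)|a|^2 .
\]
As $\cL_a(t+|p|^2)=1+|a|^2$, the first claim follows. Sending $a$ to infinity along rank-one matrices shows that $D^2_p\Psi\ge0$ on $\mathcal O$.
\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let Assumption~\ref{h:data} hold, and let $p$ be an interior point of $K$. If $K$ satisfies \textup{(A$_\gamma$)}, then for every $\kappa\in(0,1)$ there is $C_\kappa$ such that
\[
0\le v^{M,h}(p)-v(p)\le C_\kappa\Big(\frac1M+h^{\gamma/(2+2\gamma)}\Big)^{1-\kappa},\qquad M\in[1,\infty],\ h\in(0,1].
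\]
The same holds with $\gamma=1$ under \textup{(S)}, and with some $\gamma=\gamma(K)\in(0,1]$ under \textup{(L)}.
\end{theorem}

\begin{proof}
Assume first that \eqref{eq:param} holds, that $\eta\le1$, and that $\delta$ is small. Then $|\Psi|\le C$ on $\mathcal O$. Take $\alpha\in\cA_p$, let $P=P^{p,\alpha}$, and let $P'$ be given by Lemma~\ref{lem:inner}.

The map $\Psi(0,y_0,\cdot)$ is convex and bounded on a fixed ball around $p$. It is therefore Lipschitz near $p$, with a constant independent of the parameters. Together with Lemma~\ref{lem:u}(2)--(3), this gives
\[
v_R^{M,h}(p)\le\Psi(0,y_0,p)+C(R\eps+\delta)\le\Psi(0,y_0,p')+C(R\eps+\delta^\gamma).
\]
By convexity along $[P'_t,P'_t+e_t]$, for $t\le T'$,
\[
\nabla_p\Psi(t,Y_t,P'_t)\cdot e_t\le\Psi(t,Y_t,P'_t+e_t)-\Psi(t,Y_t,P'_t)\le C .
\]
It\^o's formula and Proposition~\ref{prop:all} now yield
\[
\Psi(0,y_0,p')\le\E\Psi(T',Y_{T'},P'_{T'})+C\,\E\int_0^T\varrho_t\,dt .
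\]
Since $u(T,y,p'')=H(y)\cdot p''$ for $p''\in K$, Lemma~\ref{lem:u}(2) shows that
\[
\Psi(T',Y_{T'},P'_{T'})\le H(Y_{T'})\cdot P'_{T'}+C(R\eps+\delta+\eta).
\]
Finally, $\E[H(Y_{T'})\cdot P_{T'}]=\E[H(Y_{T'})\cdot P_T]\le\E[H(Y_T)\cdot P_T]+CR\eps$. Combining these bounds with Lemma~\ref{lem:inner} and minimising over $\alpha$, we get
\begin{equation}\label{eq:master}
v_R^{M,h}(p)-v_R(p)\le C\big(R^3/M+\delta^\gamma+\theta^N/h\big).
\end{equation}

We now choose the parameters. By monotonicity we may replace $M$ by $M\wedge h^{-\beta_\gamma}$. Since the error is bounded, we may also assume that this number is large. Let $\kappa'=\kappa/5$, and take
\[
R=M^{\kappa'},\qquad\delta=M^{-(1-\kappa')/\gamma},\qquad N\ge8/\kappa'.
\]
As $\beta_\gamma(1+1/\gamma)=\frac12$, we have $\theta\le h^{\kappa'\beta_\gamma/\gamma}\le h^{\kappa'/4}$, and so $\theta^N/h\le h\le1/M$. The conditions used above hold for large $M$. Then \eqref{eq:loc} and \eqref{eq:master} give $v^{M,h}(p)-v(p)\le CM^{-1+5\kappa'}$, which is the claim.
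\end{proof}

\section{Lower bounds}\label{sec:lower}

Both examples use the same dynamics, and $q\ge1$ is arbitrary. Take $T=3$, $d=2$, $x=0$, $Z\equiv1$, and
\begin{equation}\label{eq:model}
dX^i_t=\sigma_i(t)\,dW^1_t,\qquad i=1,2 .
\end{equation}
Here $\sigma_1\in C_c^\infty(0,1)$ satisfies $\int\sigma_1^2=1$. The smooth function $\sigma_2$ vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. Write
\[
G:=X^1_T,\qquad\Xi:=X^2_T .
\]
Then $G$ is standard normal and $\cF_1$-measurable. The variable $\Xi$ is centred Gaussian, independent of $\cF_1$, and $\bP(|\Xi|\le r)\le r$ for all $r>0$. We write $\cN$ for a standard normal variable.

\begin{remark}
Adding a constant vector to $g$ changes all costs by the same amount. A homothety of $K$ only rescales $M$ and the error. The examples can therefore be placed in $[0,1]^m$, with nonnegative payoffs.
\end{remark}

\subsection{Progress in one time step}

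Call a closed set $S\subset\R^m$ \emph{$(\eta,c_0)$-blocking} if, for every $p\in S$ and every $a\in\R^{m\times q}$ whose first row is a unit vector,
\[
\bP\big(p+aW_t\in S\text{ for all }t\le\eta^2\big)\le1-c_0 .
\]

\begin{lem}\label{lem:slow}
Let $S$ be $(\eta,c_0)$-blocking, and let $P$ be a PCPT martingale with $M\le\infty$ and first coordinate $s$. Let $t_0\in[0,T]$, and let $t_0\le\varsigma\le\tau\le T$ be stopping times such that $P\in S$ on $[\varsigma,\tau)$. Then
\[
\E\big[(s_\tau-s_\varsigma)^2\,\big|\,\cF_\varsigma\big]\le\frac{\eta^2}{c_0}\Big(\frac{T-t_0}h+2\Big).
\]
\end{lem}

\begin{proof}
By the Markov property, the exit time from $S$ of each process in the definition has mean at most $\eta^2/c_0$.

Fix $k$ and put $\varsigma_k=\varsigma\vee kh$. On the event $\{\varsigma_k<\tau\wedge\tau^k\}\in\cF_{\varsigma_k}$, the martingale equals $P_{\varsigma_k}+\alpha^k(W-W_{\varsigma_k})$ and remains in $S$ until $\tau\wedge\tau^k$. The matrix $\alpha^k$ is known at time $\varsigma_k$. By the strong Markov property and Brownian scaling, the increase of $\langle s\rangle$ on this stretch has conditional mean at most $\eta^2/c_0$. At most $(T-t_0)/h+2$ values of $k$ contribute.
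\end{proof}

\subsection{Arbitrarily small exponents on Lipschitz domains}

Write points of $\R^5$ as $(s,\zeta,w,z)\in\R\times\mathbb C\times\R\times\R$. For $A>0$, set
\begin{equation}\label{eq:KA}
K^A=\Big\{|s|\le1,\quad\big||\zeta|^2-(2+s)^3\big|\le w\le\tfrac12,\quad0\le z-As^2w\le w\Big\}.
\end{equation}
The point $p^\circ=(0,2^{3/2},\frac14,\frac18)$ is interior. Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Take
\begin{equation}\label{eq:gA}
g(x)=\big(-\chi(x^1)\tanh(x^2),\,0,0,0,0\big).
\end{equation}
The coordinate $w$ measures the room available around the surface $|\zeta|^2=(2+s)^3$. The last constraint in \eqref{eq:KA} uses up this room when $s$ oscillates.

\begin{lem}\label{lem:KA}
\begin{enumerate}
\item The set $K^A$ is a Lipschitz domain and satisfies \textup{(L)}.
\item There is an optimal martingale for $v(p^\circ)$ with first coordinate $s^*_t=\E[\1_{\{G>0\}}\sgn\Xi\,|\,\cF_t]$.
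\item For every $\eta>0$, the set $S_\eta=\{||\zeta|^2-(2+s)^3|\le\eta^3\}$ is $(\eta,c_0)$-blocking, with an absolute constant $c_0$.
\end{enumerate}
\end{lem}

\begin{proof}
1. On $K^A$ we have $|\zeta|^2\ge\frac12$. The map
\[
(s,\zeta,w,z)\mapsto\big(\zeta/|\zeta|;\ s,\ |\zeta|^2-(2+s)^3,\ w,\ z-As^2w\big)
\]
is a smooth diffeomorphism of $\{\zeta\ne0\}$ onto its image. It sends $K^A$ onto $\mathbb S^1\times\Pi$, where $\Pi\subset\R^4$ is a convex polytope with nonempty interior. Lipschitz domains are preserved by $C^1$ diffeomorphisms \cite{HMT}. To obtain a field as in (L), fix an interior point $\pi_*$ of $\Pi$, pull back the field $\pi\mapsto\pi_*-\pi$, and multiply by a large constant.

2. Let $w^*_t=\frac12\bP(G\le0\,|\,\cF_t)$ and $z^*=w^*/2$. With $\mathcal E$ denoting the stochastic exponential, set
\[
\zeta^*=2^{3/2}\,\mathcal E(\varkappa B),\qquad B=\int_0^\cdot\frac{ds^*}{2+s^*},\qquad\varkappa=\frac{3+i\sqrt3}2 .
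\]
Since $\operatorname{Re}\varkappa=\operatorname{Re}\varkappa^2=\frac32$, we have
\[
|\zeta^*|^2=8\exp\big(3B-\tfrac32\langle B\rangle\big)=8\,\mathcal E(B)^3=(2+s^*)^3 .
\]
In particular, $\zeta^*$ is a bounded martingale. Also $s^*w^*\equiv0$: before time $1$ we have $s^*=0$, and afterwards $s^*=0$ on $\{G\le0\}$ and $w^*=0$ on $\{G>0\}$. So $(s^*,\zeta^*,w^*,z^*)$ is a martingale in $K^A$ starting from $p^\circ$. It minimises $g(X_T)\cdot P_T$ pathwise, since $|s|\le1$ on $K^A$.

3. Let $F$ be the value of $|\zeta|^2-(2+s)^3$ at $p+aW_{\eta^2}$, and let $\eta\cN$ be the increment of the first coordinate. Then $F+\eta^3(\cN^3-3\cN)$ is a polynomial of degree at most two in $W_{\eta^2}$. Such polynomials are orthogonal to $\cN^3-3\cN$, so $\E F^2\ge6\eta^6$.

Every Gaussian polynomial of degree at most three satisfies $\E F^4\le3^6(\E F^2)^2$; see \cite[Theorem~5.10]{Janson}. The Paley--Zygmund inequality gives $\bP(|F|>\eta^3)\ge1/(4\cdot3^6)$.
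\end{proof}

\begin{theorem}[No universal exponent]\label{thm:lip}
Let $A>1296$, and consider the data \eqref{eq:model}--\eqref{eq:gA}. There is $c>0$ such that, for all small $h$ and all $M\in(0,\infty]$,
\[
v^{M,h}(p^\circ)-v(p^\circ)\ge c\,h^{\frac{8\log3}{\log(A/16)}} .
\]
The exponent tends to zero as $A\to\infty$.
\end{theorem}

\begin{proof}
Let $(s,\zeta,w,z)$ be a PCPT martingale starting from $p^\circ$. Set $\varsigma_0=0$ and, with $\inf\emptyset=\infty$,
\[
\tau_i=\inf\{t\in[\varsigma_{i-1},T]:|s_t|=\tfrac14\},\qquad\varsigma_i=\inf\{t\in[\tau_i,T]:s_t=0\}.
\]

\emph{Step 1: oscillations use up the room.} The martingales $w$ and $z$ are nonnegative. By \eqref{eq:KA}, $w\le16z/A$ at time $\tau_i$, and $z\le w$ at time $\varsigma_{i-1}$. Put $m_i=\E[w_{\varsigma_i};\varsigma_i\le T]$. Optional stopping gives
\[
m_i\le\E[w_{\tau_i};\tau_i\le T]\le\frac{16}A\E[z_{\tau_i};\tau_i\le T]\le\frac{16}A\E[z_{\varsigma_{i-1}};\varsigma_{i-1}\le T]\le\frac{16}A\,m_{i-1}.
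\]
Let $k$ be the least integer with $(16/A)^k\le h^4$. Then $m_k\le h^4$, and
\begin{equation}\label{eq:3k}
3^{-k}\ge\tfrac13h^\beta,\qquad\text{where }\beta:=\frac{4\log3}{\log(A/16)}<1 .
\end{equation}

\emph{Step 2: a further oscillation is unlikely.} By the maximal inequality, the probability that $\varsigma_k\le T$ and that $w\ge h^3$ somewhere on $[\varsigma_k,T]$ is at most $m_k/h^3\le h$.

Let $\varsigma=\varsigma_k\wedge T$. Let $\tau$ be the minimum of $\tau_{k+1}$, $T$, and the first time $t\ge\varsigma$ with $w_t\ge h^3$. The martingale lies in $S_h$ on $[\varsigma,\tau)$. Lemmas~\ref{lem:slow} and~\ref{lem:KA}(3) give
\begin{equation}\label{eq:few}
\bP(\tau_{k+1}\le T)\le h+16\,\E(s_\tau-s_\varsigma)^2\le Ch .
\end{equation}

\emph{Step 3: the optimal martingale oscillates more often.} Let $E=\{G>1\}\in\cF_1$. On $E$, the continuous martingale $s^*$ starts from $0$ at time $1$ and ends in $\{-1,1\}$, so it hits $\{-\frac12,\frac12\}$. From either of these points it reaches the other with conditional probability $\frac13$. Given $E$, it therefore makes $k$ such crossings with probability $3^{-k}$.

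If it does, and if $|s-s^*|<\frac14$ on $[1,T]$, then there are $k+1$ successive times at which $|s|>\frac14$ with alternating signs. This forces $\tau_{k+1}\le T$. By Doob's inequality, \eqref{eq:3k} and \eqref{eq:few}, for small $h$,
\[
D:=\E\big[\1_E|s_T-s^*_T|\big]\ge\tfrac14\,\bP\Big(E,\ \sup_{[1,T]}|s-s^*|\ge\tfrac14\Big)\ge\tfrac14\big(\bP(E)\,3^{-k}-Ch\big)\ge ch^\beta .
\]
The excess cost over $v(p^\circ)$ is at least $\E[\1_E|\tanh\Xi|\,|s_T-s_T^*|]$. The event $\{|\Xi|\le D/4\}$ contributes at most $D/2$ to $D$. So the excess cost is at least $\frac D2\tanh\frac D4\ge ch^{2\beta}$.
\end{proof}

\begin{remark}
The estimate of \cite{BNP} is uniform up to the boundary of $[0,1]$. On $K^A$, even convergence fails at the boundary point $p=(0,2^{3/2},0,0)$. There $w\equiv0$, so Lemma~\ref{lem:slow} with $\eta\downarrow0$ forces $s\equiv0$ for every PCPT martingale. Hence $v^{M,h}(p)=0$ for all $M$ and $h$. On the other hand, $(s^*,\zeta^*,0,0)$ is admissible, and $v(p)=-\E[\chi(G)|\tanh\Xi|]<0$.
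\end{remark}

\subsection{Sharpness under the affine condition}

Fix $\gamma>0$. Let $\phi_1\in C_c^\infty(0,1)$ take values in $[0,1]$ and equal $1$ on $[\frac14,\frac34]$. Set
\[
\phi_2(r)=\sin^2\frac{\pi r}3\,\sin^2\frac{\pi(r-1)}3,\qquad\psi_0(s,r)=\sum_{k\in\mathbb Z}\phi_1(s-k)\,\phi_2(r-k).
\]
The function $\psi_0$ vanishes near each vertical line $s=k$, and on the horizontal segments $[k-1,k+1]\times(k+3\mathbb Z)$. A martingale can travel through its zero set by alternating vertical and horizontal moves. However, as in a Lorentz gas with finite horizon, every nonvertical line soon meets an obstacle. The next lemma is proved in Appendix~\ref{app:maze}.

\begin{lem}\label{lem:maze}
There are $c_0,c_1>0$ such that $\{\psi_0\le c_1\}\subset\R^2$ is $(1,c_0)$-blocking.
\end{lem}

We place rescaled copies of this maze in disjoint strips. For $j\ge4$, let
\[
J_j=\Big[\frac1{2j+1},\frac1{2j}\Big],\qquad\eta_j=2^{-j}|J_j|,\qquad\ell_j=\frac{\eta_j^\gamma}j .
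\]
Define
\[
\psi(s,r)=\ell_j\,\psi_0\Big(\frac{s-\min J_j}{\eta_j},\frac r{\eta_j}\Big)\qquad\text{for }s\in J_j,
\]
and $\psi=0$ elsewhere. The pieces are smooth, have disjoint supports, and have $C^\gamma$ norms $O(1/j)$. Hence $\psi\in C^\gamma$, and $0\le\psi\le\frac14$. For a constant $R_0\ge1$ to be chosen, let
\begin{equation}\label{eq:Kgamma}
K=\{(s,r,w):|s|\le1,\ |r|\le R_0,\ \psi(s,r)\le w\le1\},\qquad p^\circ=(0,0,\tfrac12).
\end{equation}

This set satisfies (A$_{\gamma\wedge1}$). Indeed, take
\[
F_\delta(s,r,w)=\big((1-\delta)s,\ (1-\delta)r,\ (1-2\vartheta)w+\vartheta\big),\qquad\vartheta=C\delta^{\gamma\wedge1},
\]
with $C$ large. The last coordinate lies between $\psi(s,r)+\vartheta/2$ and $1-\vartheta$, while $\psi$ varies by $O(\delta^{\gamma\wedge1})$ over distances $O(\delta)$.

For $i\ge7$, let $\eps_i=2^{-i}$ and $g_i(\xi)=(-\eps_i\sin(\xi/\eps_i),\,0,\,\tanh\xi)$. For a martingale $P=(s,r,w)$ in $K$, the quantity $g_i(\Xi)\cdot P_T$ equals a term independent of $P$ plus the regret
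\[
\cR_i=\eps_i\,\big|\sin(\Xi/\eps_i)\big|\,\big|s_T-\sgn\sin(\Xi/\eps_i)\big|+|\tanh\Xi|\,\big|w_T-\1_{\{\Xi<0\}}\big| .
\]
Let $\rho_i$ be the infimum of $\E\cR_i$ over $K$-valued martingales on $[1,T]$ that are adapted to the increments of $W$ after time $1$, with any deterministic starting point.

\begin{lem}\label{lem:cont}
We have $\rho_i\le9\eps_i/(2R_0^2)$.
\end{lem}

\begin{proof}
For $t\in[1,T]$, let $s^*_t=\E[\sgn\sin(\Xi/\eps_i)\,|\,\cF_t]$, so that $s_1^*=0$ and $|s^*_T|=1$. Fix $n>4$, and set
\[
w_t=\ell_n+(1-\ell_n)\,\bP(\Xi<0\,|\,\cF_t).
\]
Since $w\ge\ell_n$, the strips with $j\ge n$ impose no constraint. Let $\psi^n$ be $\psi$ with these strips removed.

Call the points $\min J_j+k\eta_j$, for $4\le j<n$ and $0\le k\le2^j$, \emph{columns}. Call the points of $\eta_j(k+3\mathbb Z)$ the \emph{gates} of that column. There is $\bar d>0$, smaller than the spacing of the columns, such that $\psi^n=0$ when $s$ is within $\bar d$ of a column. If $r$ is a gate of a column, then $\psi^n(\cdot,r)$ vanishes from that column to the next one on either side, or to $\pm1$ if there is none.

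Let $\tau_1$ be the first time at which $s^*$ hits a column, and let $\tau_{l+1}$ be the first time after $\tau_l$ at which it hits a different one. Almost surely, only finitely many of these times occur before $T$. Start $r$ from $0$. From each time $\tau_l$, let $dr=\Lambda\,dW^1$ until $r$ hits a gate of the current column, and keep $r$ constant otherwise. Take $s=s^*$, but freeze $(s,r)$ for good as soon as
\begin{enumerate}
\item[(a)] $s^*$ reaches distance $\bar d$ from the current column while $r$ is still moving, or
\item[(b)] $|r|$ reaches $R_0$.
\end{enumerate}
Then $\psi^n(s,r)\equiv0$, so $(s,r,w)$ is a martingale in $K$.

The $l$-th move ends before $\Lambda|W^1-W^1_{\tau_l}|$ reaches $3$, and the times $\tau_l$ do not depend on $\Lambda$. So the probability of (a) tends to zero as $\Lambda\to\infty$.

At a column of $J_j$, the move of $r$ stays in an interval of length $3\eta_j$. Its conditional variance is therefore at most $9\eta_j^2/4$, whereas $|s^*_{\tau_{l+1}\wedge T}-s^*_{\tau_l}|\ge\eta_j$. Summing over $l$ gives $\E r_T^2\le\frac94\E(s_T^*)^2=\frac94$. So (b) has probability at most $9/(4R_0^2)$.

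Finally, $\E\cR_i\le2\eps_i\,\bP(\text{(a) or (b)})+\ell_n$. Let $\Lambda\to\infty$, and then $n\to\infty$.
\end{proof}

\begin{lem}\label{lem:disc}
There are $c_*,c_2>0$, independent of $R_0$, with the following property. If $h$ is small and
\[
\eps_i\le c_2\max\big(M^{-1},\ h^{\beta_\gamma}|\log h|^{-2\gamma-1}\big),
\]
then every PCPT martingale in $K$ satisfies $\E[\cR_i\,|\,\cF_1]\ge c_*\eps_i$.
\end{lem}

\begin{proof}
Write $\eps=\eps_i$ and $t_0=T-\eps^2$. Let $c_3=\inf_{\xi\in\R}\bP(\sin(\xi+\cN)\ge\frac12)>0$. We show that
\begin{equation}\label{eq:cond}
\E[\cR_i\,|\,\cF_{t_0}]\ge c_3\eps/8\qquad\text{on }\{X^2_{t_0}\ge2\}.
\end{equation}
This event is independent of $\cF_1$ and has probability at least $\bP(\cN\ge4)$, so the lemma follows. Below we work on this event, and all probabilities are conditional on $\cF_{t_0}$.

The variable $\Xi/\eps$ is conditionally Gaussian with variance one. So each of the events $\{\sin(\Xi/\eps)\ge\frac12\}$ and $\{\sin(\Xi/\eps)\le-\frac12\}$ has probability at least $c_3$. We have $\cR_i\ge\eps/4$ on the first if $s_T\le\frac12$, and on the second if $s_T\ge0$. Thus \eqref{eq:cond} follows from
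\begin{equation}\label{eq:side}
\min\big(\bP(s_T>\tfrac12),\ \bP(s_T<0)\big)\le c_3/2 .
\end{equation}

Suppose first that $\eps\le c_2/M$. Then $\bP(|s_T-s_{t_0}|>\frac14)\le16M^2\eps^2\le16c_2^2$. This gives \eqref{eq:side} for small $c_2$, according as $s_{t_0}\le\frac14$ or $s_{t_0}>\frac14$.

Suppose now that $\eps\le c_2h^{\beta_\gamma}|\log h|^{-2\gamma-1}$. Choose $j$ with $2^{-j}\le h^{1/(2+2\gamma)}<2^{1-j}$. Then
\begin{equation}\label{eq:j}
\eps/\ell_j\le Cc_2,\qquad4^{-j}\eps^2/h\le c_2^2 .
\end{equation}
We may assume that $\E[\cR_i\,|\,\cF_{t_0}]\le\eps$, since \eqref{eq:cond} holds otherwise. Then
\[
w_{t_0}=\E[w_T\,|\,\cF_{t_0}]\le\frac{\eps}{\tanh1}+\bP(\Xi<1)\le\frac\eps{\tanh1}+\eps^2\le2\eps .
\]
So the event $E_1=\{\sup_{[t_0,T]}w\ge c_1\ell_j\}$ has probability at most $2\eps/(c_1\ell_j)$.

Let $\varsigma$ be the first time $t\ge t_0$ at which $s$ is at the midpoint of $J_j$. Let $\tau$ be the first time $t\ge\varsigma$ at which $s\in\partial J_j$ or $w\ge c_1\ell_j$. Both times are capped at $T$. On $[\varsigma,\tau)$ the martingale lies in $\{s\in J_j,\ \psi(s,r)\le c_1\ell_j\}$. By Lemma~\ref{lem:maze} and scaling, this set is $(\eta_j,c_0)$-blocking. By Lemma~\ref{lem:slow}, the event $E_2=\{|s_\tau-s_\varsigma|\ge|J_j|/2\}$ satisfies
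\[
\bP(E_2)\le4c_0^{-1}\,4^{-j}\,(\eps^2/h+2).
\]
By \eqref{eq:j}, $\bP(E_1\cup E_2)\le c_3/2$ when $c_2$ and $h$ are small.

Outside $E_1\cup E_2$, the process $s$ does not travel from the midpoint of $J_j$ to an endpoint during $[t_0,T]$. So $s_T\le\frac12$ if $s_{t_0}$ is at or below the midpoint, and $s_T\ge0$ otherwise. This proves \eqref{eq:side}.
\end{proof}

Fix $R_0\ge1$ with $R_0^2\ge9/c_*$, so that $\rho_i\le c_*\eps_i/2$ for all $i$. To obtain a single payoff, we let $G$ select the scale:
\begin{equation}\label{eq:g}
g(x)=\sum_{i\ge7}\chi_i(x^1)\,g_i(x^2),\qquad\chi_i=\dist(\cdot,\R\setminus J_i).
\end{equation}
The $\chi_i$ are $1$-Lipschitz with disjoint supports, and the $g_i$ are uniformly bounded and uniformly Lipschitz. So $g$ is bounded and Lipschitz.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\gamma>0$. The data \eqref{eq:model}, \eqref{eq:Kgamma} and \eqref{eq:g} satisfy Assumption~\ref{h:data} and \textup{(A$_{\gamma\wedge1}$)}. There is $c>0$ such that, whenever $\epsilon:=M^{-1}+h^{\gamma/(2+2\gamma)}$ is small enough, with $M=\infty$ allowed,
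\[
v^{M,h}(p^\circ)-v(p^\circ)\ge c\,\epsilon\,|\log\epsilon|^{-2\gamma-5}.
\]
In particular, for $0<\gamma\le1$, neither the exponent $1$ of $M^{-1}$ nor the exponent $\gamma/(2+2\gamma)$ of $h$ in Theorem~\ref{thm:upper} can be increased under \textup{(A$_\gamma$)}.
\end{theorem}

\begin{proof}
Put $\omega_i=\E\chi_i(G)$, so that $\omega_i\ge c\,i^{-4}$ and $\sum_i\omega_i\le1$. The cost of any admissible martingale is $v_0+\sum_i\E[\chi_i(G)\cR_i]$, where $v_0$ does not depend on the martingale.

\emph{Step 1: $v(p^\circ)\le v_0+\sum_i\omega_i\rho_i$.} Fix a small $\iota>0$. For each $i$, take a martingale $P^i$ on $[1,T]$ that is $\iota$-optimal for $\rho_i$. Its starting point $p_i$ lies in the box
\[
\mathcal Q=[-1,1]\times[-R_0,R_0]\times[\tfrac14,1]\subset K .
\]
Indeed, $w_1<\frac14$ would imply $\E|w_T-\1_{\{\Xi<0\}}|\ge\frac14$, and hence $\E\cR_i\ge\frac18\tanh\frac18>\frac1{100}$. But $\rho_i\le\eps_i\le2^{-7}$.

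Define a random point $\Pi$ that equals $p_i$ on $\{G\in J_i\}$, $i\ge7$, and equals a constant $\bar p$ elsewhere. Choose $\bar p$ so that $\E\Pi=p^\circ$. Since $\bP(G\in\bigcup_iJ_i)\le\frac14$, we have $\bar p=p^\circ+t(p^\circ-\tilde p)$ for some $t\in[0,\frac13]$ and $\tilde p\in\mathcal Q$. So $\bar p\in\mathcal Q$.

On $[0,1]$, use the martingale $\E[\Pi\,|\,\cF_t]$, which stays in the convex set $\mathcal Q$. After time $1$, follow $P^i$ on $\{G\in J_i\}$, and stay constant elsewhere. The cost is at most $v_0+\sum_i\omega_i\rho_i+\iota$.

\emph{Step 2: the lower bound.} Take any PCPT martingale starting from $p^\circ$. For almost every fixed path of $W$ on $[0,1]$, its continuation is a competitor in the definition of $\rho_l$. Hence $\E[\cR_l\,|\,\cF_1]\ge\rho_l$ for every $l$.

Let $i$ be the least index satisfying the condition of Lemma~\ref{lem:disc}. For small $\epsilon$, we have $\eps_i\ge c\,\epsilon|\log\epsilon|^{-2\gamma-1}$ and $i\le C|\log\epsilon|$. For this index,
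\[
\E[\cR_i\,|\,\cF_1]\ge c_*\eps_i\ge\rho_i+c_*\eps_i/2 .
\]
Since $G$ is $\cF_1$-measurable, Step 1 gives
\[
v^{M,h}(p^\circ)-v(p^\circ)\ge\tfrac12c_*\,\omega_i\,\eps_i\ge c\,\epsilon\,|\log\epsilon|^{-2\gamma-5}.\qedhere
\]
\end{proof}

\begin{remark}
Since $\beta_\gamma<\frac12$ for every $\gamma$, no finite smoothness of the graph in \eqref{eq:Kgamma} guarantees the order $\frac12$. For $\gamma>1$, our bounds place the exponent of this example between $\frac14$ and $\beta_\gamma$. We do not determine it.
\end{remark}

\appendix
\section{Proofs of technical lemmas}

\subsection{Proof of Lemma~\ref{lem:u}}\label{app:u}

1. On $\R\times\R^{d+1}\times K$, define $u_0(t,y,p)=H(y)\cdot p$ and
\[
u_{n+1}(t,y,p)=\inf\E u_n(t+h,\hat Y_1,\hat P_1),
\]
where the infimum is over admissible first actions. The set $U$ is open, and the one-step map is continuous in the state and the action. By induction and Fatou's lemma, each $u_n$ is bounded and upper semicontinuous, and the expectation is upper semicontinuous in the action.

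The infimum may therefore be restricted to a countable dense set of actions, one set for $p\in U$ and one for $p\notin U$. This provides nearly optimal Borel selectors. Backward induction then identifies $u_n$ with the value of the $n$-step problem, so that $u=u_{n(t)}$ for $p\in K$. Since $n(t)=n(t+h)+1$ for $t<T$, the claim follows.

2. We may assume $p\in K$. Run the same infinite sequence of actions from $(t,y,p)$ and from $(t',y',p)$. The martingale $\hat P$ is the same in both cases. With $n=n(t)$ and $n'=n(t')$, the difference of the costs is therefore
\[
\E\big[\big(H(\hat Y_n)-H(\hat Y'_{n'})\big)\cdot\hat P_{n\vee n'}\big].
\]
The shaking terms cancel in $\hat Y-\hat Y'$. For $kh,lh\le T+2$, the discrete Gronwall lemma and the bound on the coefficients give
\[
\E|\hat Y_k-\hat Y'_k|^2\le C(|y-y'|^2+|t-t'|),\qquad\E|\hat Y_k-\hat Y_l|^2\le CR^2|k-l|h .
\]
Since $|n-n'|h\le4\eps^2$, the difference of the costs is at most $CR\eps$, uniformly in the actions.

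3. Take any sequence of actions from $(0,y_0,p')$, and let $n=n(0)$. Use $a_k$ as the volatility from time $kh$ until the stopping time that defines $\hat\Delta_k$, and start the resulting martingale $P$ from $p$. It moves in step $k$ only if $\hat P_k\in U$, and it then stays within $2\delta$ of $\hat P_k$. So this control belongs to $\cA_p^{M,h}$, and $P_{kh}=\hat P_k+p-p'$.

The standard strong estimate for the Euler scheme, with coefficients perturbed by at most $2L\eps$, gives $\E|\hat Y_n-Y_T|\le C(\eps+R\sqrt h)\le CR\eps$. As $nh\ge T$,
\[
v_R^{M,h}(p)\le\E[H(Y_T)\cdot P_T]=\E[H(Y_T)\cdot P_{nh}]\le\E[H(\hat Y_n)\cdot\hat P_n]+C(R\eps+\delta).
\]
Take the infimum over the actions. \qed

\subsection{Proof of Lemma~\ref{lem:maze}}\label{app:maze}

We first find $c_1>0$ such that every line $r=r_0+\beta s$ contains, above every interval of length $4$, a point where $\psi_0\ge3c_1$. Since $\psi_0(s+1,r+1)=\psi_0(s,r+3)=\psi_0(s,r)$, it suffices to treat $s\in[0,3]$ and $r_0\in[0,3]$.

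If $|\beta|\ge6$, then $r$ covers a full period of $\phi_2$ while $s\in[\frac14,\frac34]$, so $\psi_0$ reaches $\max\phi_2$. For $|\beta|\le6$, compactness reduces the claim to showing that $\psi_0$ does not vanish identically on the segment. If $\beta\ne0$, this holds because the zeros of $\phi_2$ are isolated. If $\beta=0$, it holds because $\phi_2$ cannot vanish at all of $r_0$, $r_0-1$ and $r_0-2$.

Choose $c'>0$ so that $\psi_0$ changes by at most $c_1$ when $r$ changes by at most $c'$. The probability $\bP(\dist(t\cN,3\mathbb Z)\le c')$ is positive and continuous in $t\ge0$, and it has a positive limit as $t\to\infty$. It is thus bounded below by some $c''>0$.

Now let $(s,r)=(s_0,r_0)+aW$, where the first row of $a$ is a unit vector. We can write $r=r_0+\beta(s-s_0)+B'$, where $B'$ is a multiple, possibly zero, of a Brownian motion independent of $s$. The line through $(s_0,r_0)$ with slope $\beta$ has a point with abscissa $\bar s\in[s_0,s_0+4]$ where $\psi_0\ge3c_1$.

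With probability at least $\bP(\cN\ge4)$, the process $s$ hits $\bar s$ by time $1$. Given the path of $s$, the value of $B'$ at this hitting time is centred Gaussian, so it is within $c'$ of $3\mathbb Z$ with probability at least $c''$. In that case $\psi_0(s,r)\ge2c_1$ at this time. The lemma holds with $c_0=c''\,\bP(\cN\ge4)$. \qed

\end{document}
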